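# Multistage Gaussian approximation of a null recurrent diffusion: sharp exponents for the Le Cam distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delattre and Hoffmann showed that a scalar diffusion with unknown compactly supported drift, observed on $[0,T]$, is asymptotically equivalent to a mixed Gaussian experiment in two stages, in which a pilot observation sets the noise level of the main one. We determine how accurate such approximations can be over Sobolev balls of any smoothness $\beta>0$. With the best admissible pilot, their experiment is at Le Cam distance of exact order $T^{-1/6}$ from the diffusion. The best two-stage experiment is at distance of exact order $T^{-1/4}$. For each fixed $k$ and large $T$, every experiment made of $k$ adaptively weighted white noise observations of the drift is at distance at least $c_kT^{-1/2+2^{-k}}$, and this bound is attained up to a factor $\log T$. The lower bounds come from a quadratic relation that four suitably chosen likelihoods of the diffusion almost satisfy.

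*Keywords:* deficiency distance; diffusion processes; local time; lower bounds; mixed Gaussian white noise; multistage experiments

## 1. Introduction

### 1.1. Motivation

Suppose that we observe
$$X_t=x_0+\int_0^tf(X_s)\,ds+W_t,\qquad 0\le t\le T,\tag{1}$$
where $W$ is a Brownian motion and the unknown drift $f$ is bounded and vanishes outside $I=[-r,r]$. This diffusion is null recurrent, with invariant density
$$m_f(x)=\frac{2e^{2H_f(x)}}{e^{2H_f(-r)}+e^{2H_f(r)}},\qquad H_f(x)=\int_0^xf(y)\,dy.\tag{2}$$

Delattre and Hoffmann (2002) proved that, for Sobolev smoothness $\beta>1/2$ and $f$ near a known $f_0$, model (1) is asymptotically equivalent to a white noise model with random noise level. Brown and Low (1996) and Nussbaum (1996) had obtained a single, global white noise model for regression and for density estimation. For (1) there is no simple variance-stabilizing transform. Delattre and Hoffmann therefore globalized with two white noise observations, the first of which estimates $m_f$ and determines the variance of the second. Dalalyan and Reiß (2006) likewise use compound experiments for ergodic diffusions.

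This construction raises three questions. How accurate is it? Can two stages be used better? What is gained by further stages? Matching bounds on the Le Cam distance are known for density estimation (Ray and Schmidt-Hieber 2018), where the rate is governed by the smoothness. We know of no corresponding lower bound for (1). Here the exponent turns out to be governed by the number of stages, and not by $\beta$.

### 1.2. A basic identity

The log-likelihood of (1) with respect to $f=0$ is
$$S(f)-\frac12\int f^2\,d\mu,\tag{3}$$
where $S(\varphi)=\int_0^T\varphi(X_t)\,dX_t$ and $\mu$ is the occupation measure of $X$ on $I$. The mass of $\mu$ is of order $n=\sqrt T$. For smooth $\varphi$ supported in $I$, define the *residual*
$$R(\varphi)=S(\varphi)+\frac12\int\varphi'\,d\mu.\tag{4}$$
Itô's formula gives
$$|R(\varphi)|=\Big|\int_{x_0}^{X_T}\varphi(x)\,dx\Big|\le\|\varphi\|_{L^1}.\tag{5}$$

A sequence of white noise observations of $f$ also has a log-likelihood of the form (3), but it cannot satisfy (5). Informally, a stage of mass $N$ adds unpredictable noise of size $\sqrt N$ to the residual. Correcting this takes a further stage of mass at least $\sqrt N$, which adds noise of size $N^{1/4}$, and so on. We shall show that the residual divided by $n$ is visible to the Le Cam distance.

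### 1.3. Results

We work on a Sobolev ball of smoothness $\beta>0$. On a neighbourhood of radius $\eta\ge T^{-1/4}$ of an interior point $f_0$, the local approximation of Delattre and Hoffmann has error of exact order $\eta$ (Theorem 1).

Their global approximation, with pilot noise level $u_T$, has error of exact order $u_T+T^{-1/2}u_T^{-2}$ under their conditions on $u_T$. This is at best $T^{-1/6}$. A simple modification has error of order $T^{-1/4}$ (Theorem 2).

Our main result (Theorem 3) covers all experiments consisting of $k$ white noise observations of $f$, with arbitrary randomized and adaptive weights. On the whole ball, the smallest errors for $k=1,2,3,4,\dots$ are
$$1,\qquad T^{-1/4},\qquad T^{-3/8},\qquad T^{-7/16},\ \dots$$
For $k\ge3$ our upper and lower bounds differ by a factor $\log T$. About $\log_2\log T$ stages are necessary and sufficient to reach $T^{-1/2}(\log T)^2$.

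The upper bounds use three earlier ideas. The mixing variable is extracted by Knight's theorem and Skorokhod's lemma, as in Delattre and Hoffmann (2002). Comparing the local time with a prescribed profile goes back to Dalalyan and Reiß (2006). The white noise indexed by position and local time is the one studied by Aïdékon, Hu and Shi (2020).

Iterated square roots are familiar from multistage sampling (Bartroff 2006) and batched bandits (Perchet et al. 2016), where a given cost is minimized. In our problem no cost is given. The main step is to find decision problems that separate the diffusion from every $k$-stage experiment.

### 1.4. Organization of the paper

Section 2 states the results. Section 3 relates the residual to the Le Cam distance. Section 4 compares experiments obtained from one reflected diffusion. The theorems are proved in Section 5, and the estimates on local time in the Appendix.

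## 2. Main results

We write $\|P-Q\|=\sup_A|P(A)-Q(A)|$ and normalize the Le Cam distance $\Delta$ accordingly. Consider an experiment $\mathbb A$ with densities $p_f$, a finitely supported prior $\pi$, and a gain $g(f,d)\in[0,1]$ with finitely many decisions $d$. Put
$$\operatorname{val}(\mathbb A)=\int\max_d\sum_f\pi(f)g(f,d)p_f.$$
We use the randomization criterion (Le Cam 1986, Chapter 2):
$$\Delta(\mathbb A,\mathbb A')=\sup_{\pi,g}|\operatorname{val}(\mathbb A)-\operatorname{val}(\mathbb A')|.\tag{6}$$
In particular, the total variation distance between the laws at two given parameters differs by at most $2\Delta$ from one experiment to the other.

### 2.1. Statistical model

Fix $\beta,\rho>0$ and a norm $\|\cdot\|_\beta$ defining the Sobolev space $H^\beta(\mathbb R)$. Let $\Sigma$ be the set of bounded Borel functions $f$ vanishing outside $I$ with $\|f\|_\beta\le\rho$. Choose $K\ge1$ such that $\|H_f\|_\infty\le K$ on $\Sigma$, and put $\kappa=e^{-4K}/2$. Then $2\kappa\le m_f\le1/(2\kappa)$.

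Fix $f_0\in\Sigma$ with $\|f_0\|_\beta<\rho$, and define
$$\Sigma_\eta=\{f\in\Sigma:\|H_f-H_{f_0}\|_\infty\le\eta\},\qquad T^{-1/4}\le\eta\le2K.\tag{7}$$
Thus $\Sigma_{2K}=\Sigma$. We write $\Delta_\eta$ for the distance over $\Sigma_\eta$, and $\mathbb E^T$ for experiment (1).

The constants $c,C,T_0$ are positive and depend only on $r,\beta,\rho,K,x_0,f_0$ and the chosen norm. They never depend on $T$, $\eta$ or the number of stages.

**Definition.** In a *$k$-stage Gaussian experiment* one observes successively $U_1,S_1,\dots,U_k,S_k$, subject to the following rules.

(i) The variable $U_j$ takes values in a standard Borel space. Its conditional law given the earlier observations does not depend on $f$.

(ii) A finite measure $\mu_j$ on $I$, the *design*, is chosen as a measurable function of $(U_1,S_1,\dots,U_j)$. Given these variables, $S_j$ is a Gaussian process indexed by bounded Borel functions, with mean $\int\varphi f\,d\mu_j$ and covariance $\int\varphi\tilde\varphi\,d\mu_j$.

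If $\mu_j=w_j(x)\,dx$, stage $j$ amounts to observing $f(x)\,dx+w_j(x)^{-1/2}B_j(dx)$ with a new white noise $B_j$. Discrete designs give Gaussian regression. In every case the log-likelihood is (3), with $S=\sum S_j$ and $\mu=\sum\mu_j$.

Below, $B$ and $\tilde B$ are standard white noises on $I$ and $\Lambda$ has the law of $|\mathcal N(0,1)|$. The three are independent.

### 2.2. Local approximation

The local experiment $\mathbb F^T$ of Delattre and Hoffmann consists in observing
$$f(x)\,dx+T^{-1/4}\Lambda^{-1/2}m_{f_0}(x)^{-1/2}B(dx).$$
Here and in the next subsection, $\Lambda$ can be recovered from a quadratic variation, so we count it as observed. Thus $\mathbb F^T$ has one stage.

**Theorem 1.** *For $T\ge T_0$ and $\eta$ as in (7),*
$$c\eta\le\Delta_\eta(\mathbb E^T,\mathbb F^T)\le C\eta.$$

### 2.3. Global approximation

Their global experiment $\mathbb G^T$ consists in observing
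$$Z(dx)=f(x)\,dx+u_T\tilde B(dx),\qquad Y(dx)=f(x)\,dx+T^{-1/4}\Lambda^{-1/2}\hat m(x)^{-1/2}B(dx),$$
where $\hat m$ is given by (2) with $Z([-r,x])$ in place of $H_f(x)$.

We also consider a version with a larger pilot, whose information is deducted from the second stage. Let $\bar m=(\hat m\vee\kappa)\wedge\kappa^{-1}$ and $\varepsilon_0=\kappa^3/2$. The experiment $\mathbb H^T$ consists in observing
$$\begin{aligned}Z(dx)&=f(x)\,dx+T^{-1/4}(\varepsilon_0\Lambda)^{-1/2}\tilde B(dx),\\ Y(dx)&=f(x)\,dx+T^{-1/4}\Lambda^{-1/2}(\bar m(x)-\varepsilon_0)^{-1/2}B(dx),\end{aligned}$$
with $\bar m$ computed from this $Z$.

**Theorem 2.** (i) *If $u_T\to0$ and $u_TT^{1/4}\to\infty$, then, as $T\to\infty$,*
$$\Delta_{2K}(\mathbb E^T,\mathbb G^T)\asymp u_T+T^{-1/2}u_T^{-2}.$$

(ii) *As $T\to\infty$, $\Delta_{2K}(\mathbb E^T,\mathbb H^T)\asymp T^{-1/4}$.*

### 2.4. Any number of stages

Let $\Delta^{(k)}(T,\eta)$ be the infimum of $\Delta_\eta(\mathbb E^T,\mathbb A)$ over all $k$-stage Gaussian experiments $\mathbb A$.

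**Theorem 3.** *For all $T\ge T_0$, all $k\ge1$ and all $\eta$ as in (7),*
$$\frac{ck^{-C}(\eta\sqrt T)^{2^{1-k}}-1}{\sqrt T}\ \le\ \Delta^{(k)}(T,\eta)\ \le\ C\,\frac{(\eta\sqrt T)^{2^{1-k}}}{\sqrt T}\,\log T.$$

For fixed $k$ the subtracted term is negligible, since $\eta\sqrt T\ge T^{1/4}$. Hence $\mathbb F^T$ is rate-optimal among one-stage experiments on $\Sigma_\eta$, and $\mathbb H^T$ is rate-optimal among two-stage experiments on $\Sigma$.

**Corollary 1.** *The least $k$ such that $\Delta^{(k)}(T,2K)\le T^{-1/2}(\log T)^2$ is*
$$\log_2\log T+O(\log\log\log T).$$

*Proof.* By the upper bound, $k=\lceil\log_2\log T\rceil$ suffices for large $T$. If a smaller $k$ suffices, the lower bound gives $T^{2^{-k}}\le Ck^C(\log T)^2$. Therefore $2^{-k}\log T\le C\log\log T$. □

*Remark 1.* The proofs of the upper bounds use the Sobolev condition only through $\|H_f\|_\infty\le K$, which is why $\beta>1/2$ is not required. The lower bounds show that additional smoothness does not improve the exponents.

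*Remark 2.* We do not know whether the factor $\log T$ can be removed in the cases not covered by Theorems 1 and 2. The lower bound concerns stages that observe $f$ itself. It makes no claim about Gaussian observations of other transforms of $f$.

From now on,
$$n=\sqrt T,\qquad q=\log n,$$
and $T$ is large.

## 3. A four-point inequality

For an experiment with four densities $p_1,\dots,p_4$, put
$$\Gamma=\int\frac{|p_1p_2-p_3p_4|}{p_1+p_2+p_3+p_4}.$$
This does not depend on the dominating measure.

**Lemma 1.** *For any two experiments indexed by four points, $|\Gamma(\mathbb A)-\Gamma(\mathbb A')|\le24\,\Delta(\mathbb A,\mathbb A')$.*

*Proof.* On the probability simplex of $\mathbb R^4$, let
$$\Psi_1(u)=(u_1+u_2)^2+u_3^2+u_4^2,\qquad\Psi_2(u)=u_1^2+u_2^2+(u_3+u_4)^2.$$
Then
$$2|u_1u_2-u_3u_4|=2(\Psi_1\vee\Psi_2)-\Psi_1-\Psi_2.\tag{8}$$

Each $\Psi_i$ has the form $u^\top Mu$, with $M$ positive semidefinite and with entries in $[0,1]$. Moreover
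$$u^\top Mu=\max_d\sum_ju_j\{2(Md)_j-d^\top Md\},$$
where $d$ runs over the simplex. Thus each of $\Psi_1$, $\Psi_2$ and $\Psi_1\vee\Psi_2$ is a supremum of linear forms with coefficients in $[-1,2]$, and is a uniform limit of finite maxima of such forms.

Let $\Psi$ be one of these three functions and $\bar p=\sum p_j$. Then $\frac1{12}\int\Psi(p/\bar p)\,\bar p+\frac13$ is a limit of values, for the uniform prior and gains in $[0,1]$. By (6), the integral $\int\Psi(p/\bar p)\,\bar p$ changes by at most $12\Delta$ between the two experiments. Now use (8). □

Call $f$ *central* if
$$f\in\Sigma,\qquad\|H_f-H_{f_0}\|_\infty\le\frac\eta2,\qquad\|f\|_\beta\le\frac{\rho+\|f_0\|_\beta}2,\qquad\|f\|_\infty\le\|f_0\|_\infty+1.$$
Put $I_0=[-r/2,r/2]$ and $|\varphi|_*=\max_{0\le i\le\lceil\beta\rceil+1}\|\varphi^{(i)}\|_\infty$.

**Proposition 1.** *Let $\mathbb A=(Q_f)$ be a Gaussian experiment with any number of stages. Put $\Delta=\Delta_\eta(\mathbb E^T,\mathbb A)$ and define $R$ by (4). Let $f$ be central and $0<\varepsilon<1$. Let $\varphi$ be smooth and supported in $I_0$, with $|\varphi|_*\le b$ for some $b\ge1$. Then*
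$$Q_f\big(|R(\varphi)|>Cb^2\varepsilon^{-3}(1+n\Delta)\big)\le\varepsilon+32\Delta.$$

*Proof.* Fix a smooth $\chi$ supported in $I$ and equal to $1$ on $I_0$. Let $N=C_1b^2\varepsilon^{-2}n$, with $C_1$ a large constant, and let $h=\varphi'+2f\varphi+\varphi^2/N$. Define
$$f_{1,2}=f+\frac\varphi N\pm\frac{\chi-h}{2\sqrt N},\qquad f_{3,4}=f\pm\frac{\chi+h}{2\sqrt N}.$$
Since $\chi h=h$,
$$f_1+f_2-f_3-f_4=\frac{2\varphi}N,\qquad f_1^2+f_2^2-f_3^2-f_4^2=-\frac{2\varphi'}N.$$
In any experiment with log-likelihood (3), the densities at these four points therefore satisfy
$$\log\frac{p_1p_2}{p_3p_4}=\frac{2R(\varphi)}N.\tag{9}$$

Multiplication by $\varphi$ has norm at most $Cb$ on $H^\beta$. Hence
$$\|f_i-f\|_\beta+\|f_i-f\|_\infty\le\frac{Cb}{\sqrt N}=\frac{C\varepsilon}{\sqrt{C_1n}}.$$
As $\eta\ge n^{-1/2}$, the four points lie in $\Sigma_\eta$ when $C_1$ is large.

Let $P_f$ be the law of (1). The expected time spent in $I$ is at most $Cn$, by Lemma 4 below. So the Kullback divergence of $P_f$ from $P_{f_i}$ is at most $C\varepsilon^2/C_1$. For $C_1$ large, Pinsker's inequality gives $\|P_f-P_{f_i}\|\le\varepsilon/32$, and hence $\|Q_f-Q_{f_i}\|\le\varepsilon/32+2\Delta$.

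Put $z_i=dQ_{f_i}/dQ_f$ and $F=\{\max_i|z_i-1|\le1/2\}$. Markov's inequality gives
$$Q_f(F^c)\le4\sum_i\|Q_f-Q_{f_i}\|\le\varepsilon/2+32\Delta.\tag{10}$$

We now use $(x\wedge y)|\log(x/y)|\le|x-y|\le(x\vee y)|\log(x/y)|$. For the diffusion, (5) and (9) give
$$\Gamma(\mathbb E^T)\le\frac{2\|\varphi\|_{L^1}}N\int(p_1+p_3)\le\frac{4rb}N.$$
On $F$ we have $z_1z_2\wedge z_3z_4\ge1/4$ and $\sum z_i\le6$. Thus (9) gives
$$\Gamma(\mathbb A)\ge\frac1{12N}\int_F|R(\varphi)|\,dQ_f.$$
By Lemma 1,
$$\int_F|R(\varphi)|\,dQ_f\le48rb+288N\Delta\le Cb^2\varepsilon^{-2}(1+n\Delta).$$
Markov's inequality and (10) finish the proof. □

## 4. Approximation by stopping

### 4.1. The reflected diffusion

Under $\mathbf P_0$, let $\xi$ be Brownian motion reflected in $I$, started at the point of $I$ nearest to $x_0$. With $L_s(x)$ denoting its jointly continuous occupation density,
$$\xi_s=\xi_0+W_s+\tfrac12L_s(-r)-\tfrac12L_s(r).$$
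Let $\Lambda$ be independent of $\xi$, and let $(\mathcal F_s)$ be the right-continuous filtration generated by $\Lambda$ and $\xi$. On the canonical space, let $\mathbf P_f$ have density
$$\mathcal Z^f_s=\exp\Big(\int_0^sf(\xi_t)\,dW_t-\frac12\int_0^sf(\xi_t)^2\,dt\Big)$$
on $\mathcal F_s$. Then $W^f=W-\int_0^\cdot f(\xi_t)\,dt$ is a $\mathbf P_f$-Brownian motion, and $\Lambda$ remains independent of $\xi$. Put
$$\ell_s=\tfrac12\{L_s(-r)+L_s(r)\},\qquad\sigma(y)=\inf\{s\ge0:\ell_s\ge y\},\qquad L[y]=L_{\sigma(y)}.$$
In particular $L[y]=0$ for $y\le0$.

**Lemma 2.** *The following statements hold uniformly in $f\in\Sigma$.*

(i) *$\min_xL_s(x)\to\infty$ almost surely, and $\mathbf E_f\sigma(y)\le C(y+1)$ for $y\ge0$.*

(ii) *There is a nonnegative function $\Theta_0$ of $\xi$, with $\mathbf E_f\Theta_0^2\le C/n$, such that on $\{\Theta_0\le1\}$,*
$$|L_s(x)/m_f(x)-\ell_s|\le\Theta_0(n+\ell_s)\qquad\text{for all }s\ge0,\ x\in I.$$

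(iii) *There are a constant $C_0\ge1$ and an event $\Omega_f$, determined by $\xi$, with $\mathbf P_f(\Omega_f^c)\le n^{-2}$ and the following property. On $\Omega_f$ we have $\sigma(nq)\le Cnq$ and, for $0\le s\le t\le\sigma(nq)$,*
$$\sup_x\Big|\frac{L_t(x)-L_s(x)}{m_f(x)}-(\ell_t-\ell_s)\Big|\le\psi(\ell_t-\ell_s),\qquad\psi(y)=C_0\sqrt{q(y+q)}.\tag{11}$$

The proof is in the Appendix.

### 4.2. Comparison of stopping times

All stopping times below are finite under every $\mathbf P_f$. Let $\mathcal E(\tau)$ be the experiment of observing $\mathcal F_\tau$. Its likelihood ratios are $\mathcal Z^f_\tau$. We compare $\tau$ with $\sigma(n\Lambda)$, and say that $\tau$ *disagrees at $s$* if $1_{\{\tau>s\}}\ne1_{\{n\Lambda>\ell_s\}}$. Define
$$e(\tau)=\sup_{f\in\Sigma_\eta}\Big\|\sup_{s\in\mathbb Q_+}\mathbf P_f(\tau\text{ disagrees at }s\mid\xi)\Big\|_{L^2(\mathbf P_f)}.$$
The conditional probability is just an integral over $\Lambda$.

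**Lemma 3.** *$\Delta_\eta\big(\mathcal E(\tau),\mathcal E(\sigma(n\Lambda))\big)\le\sqrt2\,e(\tau)$.*

*Proof.* Fix $\pi$ and $g$, and work under $\sum_f\pi(f)\mathbf P_f$. The best posterior expected gain $G_s$ given $\mathcal F_s$ is a maximum of finitely many continuous martingales. It is therefore a continuous submartingale. It takes values in $[0,1]$ and depends on $\xi$ only.

Its compensator $\Pi$ is continuous, depends on $\xi$ only, and satisfies $\mathbf E(\Pi_\infty-\Pi_s\mid\mathcal F_s)\le1$. Consequently
$$\mathbf E\Pi_\infty^2=2\mathbf E\int_0^\infty(\Pi_\infty-\Pi_s)\,d\Pi_s\le2\mathbf E\Pi_\infty\le2.$$
By optional stopping,
$$\operatorname{val}(\mathcal E(\tau))=\mathbf EG_\tau=G_0+\mathbf E\int_0^\infty\mathbf P(\tau>s\mid\xi)\,d\Pi_s.$$
Subtract the same identity for $\sigma(n\Lambda)$. Both integrands are right-continuous in $s$, so the Cauchy–Schwarz inequality and (6) give the result. □

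We shall use the elementary bound
$$\mathbf P\big(|\Lambda-y|\le\theta(2+\Lambda+y)\big)\le C\theta,\qquad y,\theta\ge0.\tag{12}$$
It is trivial for $\theta>1/4$. For $\theta\le1/4$, the event implies $|\Lambda-y|\le\frac83\theta(1+y)$ and hence $\Lambda\ge(y-2)/3$. The Gaussian decay of the density then gives (12).

**Lemma 4.** *The experiment $\mathbb E^T$ is equivalent to $\mathcal E(\sigma_T)$ for a stopping time $\sigma_T\le\sigma(n\Lambda)$. Moreover,*
$$\Delta_\eta\big(\mathbb E^T,\mathcal E(\sigma(n\Lambda))\big)\le\frac{Cq}n,\qquad\sup_{f\in\Sigma}E_f\int_0^T1_I(X_t)\,dt\le Cn.$$

*Proof.* Take $f=0$ in (1). Put $A_t=\int_0^t1_I(X_s)\,ds$, $t_s=\inf\{t:A_t>s\}$ and $d_0=\operatorname{dist}(x_0,I)$. Knight's theorem (Revuz and Yor 1991, Chapter V) provides independent Brownian motions, now denoted $W$ and $W'$, such that
$$\int_0^t1_I(X)\,dX=W_{A_t},\qquad\int_0^t\operatorname{sgn}(X)1_{I^c}(X)\,dX=W'_{t-A_t}.$$
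By Tanaka's formula, $\xi_s=X_{t_s}$ is the reflected Brownian motion driven by $W$. It is a function of $W$, hence independent of $W'$. Tanaka's formula also gives
$$\operatorname{dist}(X_t,I)=d_0+W'_{t-A_t}+\ell_{A_t}.$$
Skorokhod's lemma at time $t_s$ yields $d_0+\ell_s=\max_{v\le t_s-s}(-W'_v)$.

For $0<s<T$ we have $\{A_T>s\}=\{t_s-s<T-s\}$. The maximum of $-W'$ on $[0,T-s]$ has the continuous law of $\Lambda\sqrt{T-s}$. Therefore
$$P_0(A_T>s\mid\xi)=\mathbf P_0\big(\Lambda\sqrt{T-s}>d_0+\ell_s\mid\xi\big).$$
So $(\xi,A_T)$ has the $\mathbf P_0$-law of $(\xi,\sigma_T)$, where
$$\sigma_T=\inf\big\{s:d_0+\ell_s\ge\Lambda\sqrt{(T-s)^+}\big\}\le\sigma(n\Lambda).$$
The likelihood ratios of $\mathbb E^T$ are $\mathcal Z^f_{A_T}$, which proves the equivalence. It also follows that $E_fA_T=\mathbf E_f\sigma_T$, and this is at most $Cn$ by Lemma 2(i).

On $\Omega_f\cap\{\Lambda\le q\}$, suppose that $\sigma_T$ disagrees at $s$. Then $s<\sigma(nq)\le Cnq$, so $\sqrt{T-s}\ge n-Cq$. It follows that
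$$\ell_s<n\Lambda\le\ell_s+d_0+Cq\Lambda.$$
By (12), $e(\sigma_T)\le Cq/n$. Apply Lemma 3. □

### 4.3. Extracting Gaussian stages

A *selection* is a progressive process $a$ with values in $\{0,1\}$ that vanishes almost everywhere after some stopping time. Define
$$S^a(\varphi)=\int_0^\infty a_s\varphi(\xi_s)\,dW_s,\qquad\int\varphi\,d\mu^a=\int_0^\infty a_s\varphi(\xi_s)\,ds.$$
Under $\mathbf P_f$ we have $S^a(\varphi)=\int\varphi f\,d\mu^a+M^a(\varphi)$, where $M^a$ is the same stochastic integral taken against $W^f$. The measures $\mu^a$ will be computed from the pathwise occupation formula
$$\int_0^\infty g(L_s(\xi_s),\xi_s)\,ds=\int_I\int_0^\infty g(l,x)\,dl\,dx.\tag{13}$$

The following fact is a conditional form of the argument in Aïdékon, Hu and Shi (2020, Section 1).

**(G)** *Suppose that finitely many disjoint selections vanish before a stopping time $\tau$, and that their measures $\mu^a$ are $\mathcal F_\tau$-measurable. Given $\mathcal F_\tau$, the processes $S^a$ are then independent Gaussian stages with designs $\mu^a$.*

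To see this, let $M=\sum_aM^a(\varphi_a)$, viewed as a process in time. Its total bracket $\sum_a\int\varphi_a^2\,d\mu^a$ is finite and $\mathcal F_\tau$-measurable. Given $\mathcal F_\tau$, the local martingale $\exp(iM+\frac12\langle M\rangle)$ is bounded, so its terminal value has conditional mean one. This identifies the joint characteristic function.

**Lemma 5.** *Suppose that the stages and designs of a Gaussian experiment $\mathbb A$ are realized under $(\mathbf P_f)$ by disjoint selections $a^1,\dots,a^k$. Suppose that $a=\sum a^j$ equals $1$ before $\tau^-$ and $0$ after $\tau^+$, almost everywhere, for stopping times $\tau^\pm$. Then*
$$\Delta_\eta(\mathbb E^T,\mathbb A)\le C\{e(\tau^-)+e(\tau^+)+q/n\}.$$

*Proof.* The sufficient statistic $(S^a,\mu^a)$ is $\mathcal F_{\tau^+}$-measurable, so $\operatorname{val}(\mathbb A)\le\operatorname{val}(\mathcal E(\tau^+))$.

The likelihood ratio of $\mathbb A$ is the terminal value of the stochastic exponential of $\int af(\xi)\,dW$. It has $\mathbf P_0$-mean one, so this exponential is a uniformly integrable martingale. Its value at $\tau^-$ is $\mathcal Z^f_{\tau^-}$. Jensen's inequality gives $\operatorname{val}(\mathcal E(\tau^-))\le\operatorname{val}(\mathbb A)$. Conclude with (6) and Lemmas 3 and 4. □

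For a continuous function $J\ge0$ on $I$, define the exit time and the cover time
$$\tau^-(J)=\inf\{s:L_s(x)>J(x)\text{ for some }x\},\qquad\tau^+(J)=\inf\{s:L_s\ge J\}.$$
Since $\int_IL_s=s$, we have $\tau^-(J)\le\tau^+(J)$.

**Lemma 6.** *Let $\tau$ be a stopping time, $J\ge0$ a random continuous function and $\delta\ge0$. Suppose that for every $f\in\Sigma_\eta$:*

(a) *$\sup_x|J(x)/m_f(x)-n\Lambda|\le\Theta_1n(1+\Lambda)$, where $\Theta_1$ is a function of $\xi$ with $\mathbf E_f\Theta_1^2\le\delta^2$;*

(b) *$\tau^-(J)\le\tau\le\tau^+(J)$ on $\Omega_f\cap\{\delta\le\Lambda\le q\}$.*

*Then $e(\tau)\le C(\delta+n^{-1/2})$.*

*Proof.* Work on the event in (b). If $\tau>s$, then $L_s\le J$ at some point. If $\tau\le s$, then $L_s\ge J$ at some point. Put $y=\ell_s/n$. When $\Theta_0\le1$, disagreement at $s$ therefore implies
$$|\Lambda-y|\le(\Theta_0+\Theta_1)(2+\Lambda+y).$$
By (12), the conditional probability of disagreement is at most $C(\Theta_0+\Theta_1+\delta+1/n)+1_{\Omega_f^c}$, for every $s$. This bound also holds, trivially, when $\Theta_0>1$. Take $L^2$ norms. □

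## 5. Proof of Theorems 1, 2 and 3

Put $c_2=e^{-16K}/2$. Fix $C_2$ such that $\psi(y)\le c_2y/2$ for all $y\ge C_2q$.

### 5.1. Upper bounds in Theorems 1 and 2

*The experiment $\mathbb F^T$.* Let $J=n\Lambda m_{f_0}$. By (13) and (G), the selection $1\{L_s(\xi_s)\le J(\xi_s)\}$ realizes $\mathbb F^T$. On $\Sigma_\eta$,
$$e^{-4\eta}\le m_{f_0}/m_f\le e^{4\eta}.\tag{14}$$
So Lemma 6 applies to $\tau^\pm(J)$ with $\delta=C\eta$. Lemma 5 gives the upper bound in Theorem 1.

*The experiments $\mathbb G^T$ and $\mathbb H^T$.* Take $\eta=2K$, and write $u=u_T$ and $v=1/(nu^2)$. Both $u$ and $v$ tend to zero. From (2),
$$\|\log(\hat m/m_f)\|_\infty\le4\sup_x\Big|Z([-r,x])-\int_{-r}^xf\Big|.\tag{15}$$
In $\mathbb G^T$ the event $\hat m\ne\bar m$ thus has probability at most $Cu$. We may replace $\hat m$ by $\bar m$ at this cost.

Both experiments then have first design $\nu\,dx$ and second design $(J-\nu)\,dx$, where $J=\iota+n\Lambda\bar m$ and
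$$(\nu,\iota)=(u^{-2},u^{-2})\ \text{ for }\mathbb G^T,\qquad(\nu,\iota)=(\varepsilon_0n\Lambda,0)\ \text{ for }\mathbb H^T.$$
Put $J_*=\iota+\kappa n\Lambda$, so that $\nu\le J_*\le J$.

The selection $a^1_s=1\{L_s(\xi_s)\le\nu\}$ realizes the first stage. This stage, and hence $J$, is known at time $\zeta=\tau^+(\nu)$. Let $J'=J+(L_\zeta-J_*)^+$ and define
$$a^2_s=\begin{cases}1\{\nu<L_s(\xi_s)\le J_*\},&s\le\zeta,\\1\{\nu<L_s(\xi_s)\le J'(\xi_s)\},&s>\zeta.\end{cases}$$
By (13), $\mu^{a^2}$ has density $(L_\zeta\wedge J_*-\nu)+(J'-L_\zeta)=J-\nu$.

Given $\Lambda$, both designs are bounded. The exponential martingale used for (G) therefore yields
$$\mathbf E_f\Big[e^{iM^{a^1}(\varphi)}\,e^{iM^{a^2}(\tilde\varphi)+\frac12\int\tilde\varphi^2(J-\nu)}\,\Big|\,\Lambda\Big]=e^{-\frac\nu2\int\varphi^2}=\mathbf E_f\big[e^{iM^{a^1}(\varphi)}\mid\Lambda\big].$$
As $\varphi$ is arbitrary, the second factor on the left has conditional mean one given $(\Lambda,S^{a^1})$. Hence $a^2$ realizes the second stage.

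We apply Lemma 5 with $\tau^-=\inf\{s:a^1_s+a^2_s=0\}$ and $\tau^+=\tau^+(J')$. On $\{L_\zeta\le J_*\}$ these times equal $\tau^\pm(J)$. It remains to check the conditions of Lemma 6.

For (b), work on $\Omega_f\cap\{\Lambda\le q\}$ and take $y=\nu/\kappa+C_2q$, which is at most $nq$. By (11), $\nu\le L[y]\le y/\kappa$. Therefore
$$L_\zeta\le\nu/\kappa^2+C_2q/\kappa.$$
This is at most $J_*$ if $\Lambda\ge C(v+q/n)$ in the case of $\mathbb G^T$, and if $\Lambda\ge Cq/n$ in the case of $\mathbb H^T$.

For (a), observe that by (G),
$$\mathcal B(l,x)=\int_0^\infty1\{\xi_s\le x,\ L_s(\xi_s)\le l\}\,dW^f_s$$
is a Brownian sheet determined by $\xi$. We take its continuous version. The noise in (15) is $\mathcal B(\nu,x)/\nu$, so
$$\|\bar m/m_f-1\|_\infty\le C\sup_x|\mathcal B(\nu,x)|/\nu.$$
For $\mathbb G^T$ and $\mathbb H^T$ respectively, we may take
$$\Theta_1=C\Big(v+u^2\sup_x|\mathcal B(u^{-2},x)|\Big),\qquad\Theta_1=C\sup_{t,x}\frac{|\mathcal B(\varepsilon_0nt,x)|}{n(1+t)}.$$
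By scaling, the first has $L^2$ norm at most $C(u+v)$. Splitting the range of $t$ dyadically, the second has norm at most $Cn^{-1/2}\sum_{i\ge0}2^{-i/2}$. Since $n^{-1/2}\le u$, Lemmas 5 and 6 give both upper bounds in Theorem 2. □

### 5.2. Upper bound in Theorem 3

*The design.* Write $\lambda=n\Lambda$ and $\gamma=2^{1-k}$. Put $A_0=4\sqrt2(1+1/c_2)C_0$ and $A_1=A_0^2+8+3C_0$, and define
$$N_1=A_1qn\eta,\qquad N_{j+1}=A_0\sqrt{qN_j}.$$
Then $A_0^2q\le N_{j+1}\le N_j$, and
$$N_k=(A_0^2q)^{1-\gamma}N_1^\gamma\le A_1q(n\eta)^\gamma.\tag{16}$$
Set $J_0=0$ and $\tau_j=\tau^-(J_j)$, where recursively
$$J_1=e^{-4\eta}(\lambda-\psi(\lambda))^+m_{f_0},\qquad J_{j+1}=J_j\vee\Big\{\Big(\lambda-\frac{N_{j+1}}2\Big)\frac{L_{\tau_j}}{\ell_{\tau_j}}\Big\}\quad(j\ge1).$$
If $\ell_{\tau_j}=0$ we put $J_{j+1}=J_j$. Let
$$a^j_s=1\{J_{j-1}(\xi_s)<L_s(\xi_s)\le J_j(\xi_s)\}.$$
This is a selection, because it vanishes up to $\tau_{j-1}$ and $J_j$ is known at that time. Its measure is $\mu_j=(J_j-J_{j-1})\,dx$. Take $S_j=S^{a^j}$, $U_1=\Lambda$ and $U_{j+1}=(\tau_j,\xi_{\cdot\wedge\tau_j})$.

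*This is a $k$-stage Gaussian experiment.* The first stage is covered by (G). Next apply (G) at $\tau_j$, to $a^{j+1}$ and to the parts of $a^1,\dots,a^j$ that lie after $\tau_j$. Their measures are functions of $(\Lambda,U_{j+1})$, and so are the parts of $S_1,\dots,S_j$ that lie before $\tau_j$. This has two consequences.

First, given all earlier observations, $S_{j+1}$ is a Gaussian stage with design $\mu_{j+1}$.

Second, the likelihood ratio of $(U_1,S_1,\dots,S_j,U_{j+1})$ is $\mathcal Z^f_{\tau_j}$ times the Gaussian likelihood ratios of the parts after $\tau_j$. Since $a^1+\dots+a^j=1$ almost everywhere before $\tau_j$, this product equals
$$\exp\sum_{i\le j}\Big(S_i(f)-\frac12\int f^2\,d\mu_i\Big).$$
It does not involve $U_{j+1}$. Hence the conditional law of $U_{j+1}$ does not depend on $f$.

*Accuracy.* We claim that on $\Omega_f\cap\{C_2q/c_2\le\lambda\le nq\}$,
$$L[\lambda-N_j]\le J_j\le L[\lambda]\qquad\text{for all }j\ge1.\tag{17}$$

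Put $y_0=e^{-8\eta}\lambda-2\psi(\lambda)$. By (11) and (14), $L[y_0]\le J_1\le L[\lambda]$. The choice of $C_2$ gives $y_0\ge c_2\lambda$. Since $n\eta\ge\sqrt n$, we also have
$$y_0\ge\lambda-8\eta\lambda-2\psi(\lambda)\ge\lambda-N_1.$$
This proves (17) for $j=1$.

Assume (17) for $j$. Then $\tau_j\le\sigma(\lambda)$, and $y_j=\ell_{\tau_j}$ lies between $(\lambda-N_j)\vee c_2\lambda$ and $\lambda$. The function $w=L_{\tau_j}/y_j$ satisfies $|w/m_f-1|\le\psi(y_j)/y_j\le1/2$.

Let $(\lambda-N_j)^+\le y\le\lambda$ and $z=|y-y_j|$, so that $z\le N_j\wedge(y_j/c_2)$. Write
$$L[y]-yw=(L[y]-L_{\tau_j})-(y-y_j)w.$$
Since $\psi(t)$ increases and $\psi(t)/t$ decreases, (11) gives
$$|L[y]-yw|\le\Big\{\psi(z)+z\frac{\psi(y_j)}{y_j}\Big\}m_f\le\Big(1+\frac1{c_2}\Big)\psi(N_j)\,m_f\le\frac{N_{j+1}}2\,w.$$
The choice $y=\lambda$ gives the upper inequality in (17) for $j+1$. The choice $y=\lambda-N_{j+1}$ gives the lower one, which is trivial when this number is negative. The claim follows.

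By (17), both times $\tau^\pm(J_k)$ lie between $\sigma(\lambda-N_k)$ and $\sigma(\lambda)$. On the event considered, disagreement at $s$ thus forces $\ell_s<n\Lambda\le\ell_s+N_k$. Hence
$$e(\tau^\pm(J_k))\le C(N_k+q)/n.$$
Lemma 5 and (16) complete the proof. □

### 5.3. Lower bound in Theorem 3

Let $\mathbb A=(Q_f)$ be any $k$-stage Gaussian experiment and put $\Delta=\Delta_\eta(\mathbb E^T,\mathbb A)$.

Fix a smooth nonzero function $\chi_1$, with values in $[0,1]$ and supported in $[-r/4,r/4]$. Choose smooth functions $\chi_2,\dots,\chi_k$, with values in $[0,1]$ and supported in $I_0$, such that $\chi_j=1$ on the support of $\chi_{j-1}$. This can be done with
$$|\chi_j|_*\le b:=Ck^{\lceil\beta\rceil+1},\qquad1\le j\le k.$$
Fix $c_1>0$, independent of $\eta$, such that $f_0+t\chi_1$ is central for $0\le t\le c_1\eta$.

*Step 1: the total design has mass of order $n$.* Let $f'=f_0+c_1n^{-1/2}\chi_1$. In $\mathbb F^T$, the total variation distance between $f_0$ and $f'$ is a positive constant independent of $T$. Apply the upper bound of Theorem 1 with radius $n^{-1/2}$. It shows that $\|P_{f_0}-P_{f'}\|\ge4\alpha$ for some constant $\alpha\in(0,1/4]$ and all large $T$.

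We may assume that
$$\Delta\le\alpha/(256k),\tag{18}$$
since otherwise the asserted bound follows from $(n\eta)^\gamma\le2Kn$. Then $\|Q_{f_0}-Q_{f'}\|\ge3\alpha$.

Under $Q_{f_0}$, the log-likelihood ratio of $f'$ is $M-V/2$. Here $M$ is the terminal value of a martingale indexed by the stages, and $V=c_1^2n^{-1}\int\chi_1^2\,d\mu$ is its predictable bracket. Stop this martingale just before its bracket exceeds $\alpha^2$. The stopped value has second moment at most $\alpha^2$, and equals $M$ on $\{V\le\alpha^2\}$. Therefore
$$3\alpha\le\int(1-e^{M-V/2})^+\,dQ_{f_0}\le Q_{f_0}(V>\alpha^2)+\alpha+\alpha^2/2.$$
It follows that
$$Q_{f_0}\Big(\int\chi_1^2\,d\mu>\frac{\alpha^2n}{c_1^2}\Big)\ge\alpha.\tag{19}$$

*Step 2: backward induction.* Let $R_j(\varphi)$ be the residual (4) computed from the first $j$ stages, with $R_0=0$. Put $V_j=\int\chi_j^2\,d\mu_j$. Under $Q_f$,
$$R_j(\varphi)-R_{j-1}(\varphi)=\int\big(\varphi f+\tfrac12\varphi'\big)\,d\mu_j+M_j(\varphi),\tag{20}$$
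where, given the past, $M_j(\varphi)$ is centred Gaussian with variance $\int\varphi^2\,d\mu_j$.

Let $f$ be central and $\varepsilon=\alpha/(24k^2)$. Let $D=Cb^2\varepsilon^{-3}(1+n\Delta)\ge1$ be the threshold in Proposition 1. Consider the inequalities
$$|R_k(\chi_j)|\le D,\qquad|R_j(\chi_j)|\ge\varepsilon\sqrt{V_j},\qquad|M_j(\chi_i)|\le\sqrt{V_j}/\varepsilon,\tag{21}$$
for all $1\le j\le k$ and $1\le i<j$.

An inequality of the first type fails with probability at most $\varepsilon+32\Delta$, by Proposition 1. One of the second type fails with probability at most $\varepsilon$, because $R_j(\chi_j)$ is conditionally Gaussian with variance $V_j$, whatever its mean. One of the third type fails with probability at most $\varepsilon^2$, because $\chi_i^2\le\chi_j^2$. By (18), they all hold with probability at least
$$1-3k^2\varepsilon-32k\Delta\ge1-\alpha/4.$$

On this event put $D_j=1\vee\max_{i\le j}|R_j(\chi_i)|$. Then $D_k\le D$ and $V_j\le D_j^2/\varepsilon^2$. For $i<j$ we have the pointwise bound $|\chi_if+\chi_i'/2|\le Cb\chi_j^2$. Hence, for $j\ge2$, (20) gives
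$$D_{j-1}\le D_j+CbV_j+\sqrt{V_j}/\varepsilon\le b_1D_j^2,\qquad b_1:=Cb\varepsilon^{-2}\ge\varepsilon^{-2}.$$
Thus $b_1D_{j-1}\le(b_1D_j)^2$, and also $V_j\le(b_1D_j)^2$. Put $\Xi=(b_1D)^{2^{k-1}}$. Iterating from $j=k$, we obtain for every central $f$
$$Q_f\Big(|R_1(\chi_1)|\le\Xi\ \text{ and }\ \sum_{j\ge2}\int\chi_1^2\,d\mu_j\le k\Xi\Big)\ge1-\frac\alpha4.\tag{22}$$

*Step 3: the first design does not depend on $f$.* The law of $\mu_1$ is the same for all parameters. By (20), the law of $R_1(\chi_1)$ at $f_0+c_1\eta\chi_1$ is therefore the law of $R_1(\chi_1)+c_1\eta V_1$ at $f_0$.

Apply (22) at both points. With $Q_{f_0}$-probability at least $1-\alpha/2$, we have $c_1\eta V_1\le2\Xi$ and
$$\int\chi_1^2\,d\mu\le\frac{2\Xi}{c_1\eta}+k\Xi.$$
This event meets the event in (19). As $\eta\le2K$, it follows that $n\eta\le Ck\Xi$. Hence
$$b_1D\ge\frac{(n\eta)^\gamma}{Ck}.$$
Finally, $b_1D\le Ck^C(1+n\Delta)$. So $1+n\Delta\ge ck^{-C}(n\eta)^\gamma$, as required. □

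### 5.4. Lower bounds in Theorems 1 and 2

The lower bounds in Theorem 1 and Theorem 2(ii) are the cases $k=1$ and $k=2$ of Theorem 3. For Theorem 2(i), take $f_0=0$ and $\eta=2K$, and write $\Delta=\Delta_{2K}(\mathbb E^T,\mathbb G^T)$. We show separately that $\Delta\ge cu$ and $\Delta\ge cv$.

*The term $u$.* In $\mathbb G^T$ at $f=0$, since $\int\chi_1'=0$,
$$R(\chi_1)=u^{-1}\tilde B(\chi_1)+(n\Lambda)^{1/2}B(\chi_1\hat m^{1/2})+\frac{n\Lambda}2\,\hat m(-r)\int\chi_1'(x)\big(e^{2u\tilde B([-r,x])}-1\big)\,dx.$$
After division by $nu$, the first two terms are $O_P(v)$ and $O_P(\sqrt v)$. Since $\hat m(-r)\to1$, integration by parts shows that the third converges to $-\Lambda\tilde B(\chi_1)$. This limit is almost surely nonzero. So for some $c>0$ and large $T$,
$$Q_0(|R(\chi_1)|>cnu)\ge3/4.$$
By Proposition 1 with $\varepsilon=1/4$, either $\Delta\ge1/128$ or $cnu\le C(1+n\Delta)$. As $nu\to\infty$, this proves $\Delta\ge cu$.

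*The term $v$.* We test $0$ against $f=\theta\chi_1$, where $\theta=Au$ and $A\ge1$ is fixed. For large $T$ we have $f\in\Sigma$.

In $\mathcal E(\sigma(n\Lambda))$, given $\Lambda$, the Kullback divergence between these two points is at most $C\theta^2(n\Lambda+1)$, by Lemma 2(i). By Pinsker's inequality, the conditional total variation distance is at most $1/2$ when $\Lambda\le c/(n\theta^2)$. This experiment is more informative than $\mathbb E^T$, by Lemma 4. Hence
$$1-\|P_0-P_f\|\ge\frac c{n\theta^2}=\frac{cv}{A^2}.$$

In $\mathbb G^T$ we bound the same quantity by the Hellinger affinity. By (3),
$$1-\|Q_0-Q_f\|\le\int\exp\Big(-\frac18\int f^2\,d\mu\Big)dQ_{f/2}=e^{-A^2\int\chi_1^2/8}\int\exp\Big(-\frac{\theta^2n\Lambda}8\int\chi_1^2\hat m\Big)dQ_{f/2}.$$
The variable $\Lambda$ has a bounded density and is independent of $\hat m$. By (15), $\sup_x1/\hat m(x)$ has bounded expectation. The right-hand side is thus at most $Ce^{-cA^2}v/A^2$.

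The constants do not depend on $A$. Choosing $A$ large and subtracting the two bounds gives $\Delta\ge cv$. □

## Appendix

### A.1. A moment bound for the local time

Write $m=m_f$ and $|m|=\int_Im$. Put
$$D_s(x)=\frac{L_s(x)}{m(x)}-\frac s{|m|},\qquad D^*_s=\sup_x|D_s(x)|.$$
We show that for every starting point, every $t>0$ and every $p\ge4$,
$$\Big\|\sup_{s\le t}D^*_s\Big\|_{L^p(\mathbf P_f)}\le C\sqrt{p(t+p)}.\tag{23}$$

For $-r<x<r$, let
$$h_x(y)=\frac1{m(y)}\Big(1_{\{y>x\}}-\frac1{|m|}\int_{-r}^ym\Big).$$
Then $h_x(\pm r)=0$ and $|h_x|\le C$. For $x<x'$ we have $|h_x-h_{x'}|\le C1_{(x,x']}$. Since $m'=2fm$, we have $h_x'+2fh_x=\delta_x/m(x)-1/|m|$ as measures. The Itô–Tanaka formula gives
$$D_s(x)=2\int_{\xi_0}^{\xi_s}h_x(y)\,dy-2\int_0^sh_x(\xi_u)\,dW^f_u.\tag{24}$$

For a continuous local martingale $M$ starting at zero and $p\ge2$, one has
$$\Big\|\sup_{s\le t}|M_s|\Big\|_p\le C\sqrt p\,\big\|\langle M\rangle_t^{1/2}\big\|_p$$
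with a universal $C$ (Barlow and Yor 1982, Proposition 4.2). By (24),
$$\Big\|\sup_{s\le t}|D_s(x)|\Big\|_p\le C(1+\sqrt{pt}),$$
and hence $\|L_t(x)\|_p\le C(t+p)$.

The martingale part of $D(x)-D(x')$ has bracket at most $C\int_x^{x'}L_t(y)\,dy$. Therefore
$$\Big\|\sup_{s\le t}|D_s(x)-D_s(x')|\Big\|_p\le C\sqrt{p(t+p)|x-x'|}.$$
Chain along the dyadic points of $(-r,r)$, starting from $0$. Level $i$ contributes at most $C2^{i/p}2^{-i/2}\sqrt{p(t+p)}$. These terms are summable uniformly in $p\ge4$. Continuity in $x$ gives (23).

### A.2. Proof of Lemma 2

Since $m(-r)+m(r)=2$, the quantity $\ell_s-s/|m|$ is a convex combination of $D_s(-r)$ and $D_s(r)$. In particular,
$$|\ell_s-s/|m||\le D^*_s,\qquad|L_s(x)/m(x)-\ell_s|\le2D^*_s.\tag{25}$$

(i) By (23), $\min_xL_s(x)\to\infty$ in probability, and hence almost surely by monotonicity. Letting $x\to\pm r$ in (24) shows that $\ell_s-s/|m|$ is a martingale plus a term bounded by $C$. Optional stopping at $\sigma(y)\wedge t$, followed by $t\to\infty$, gives $\mathbf E_f\sigma(y)\le C(y+1)$.

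(ii) Let $\Theta=\sup_sD^*_s/(n+s)$. Apply (23) with $p=4$ and $t=2^in$, and sum over $i\ge0$. This gives $\|\Theta\|_4\le Cn^{-1/2}$. If $\Theta\le1/(2|m|)$, then (25) yields $s\le n+2|m|\ell_s$, and so
$$|L_s/m-\ell_s|\le C\Theta(n+\ell_s).$$
Take for $\Theta_0$ a sufficiently large constant multiple of $\Theta$.

(iii) By the Markov property, (23) applies on every interval $[i,i+j]$ with integers $0\le i\le T$ and $1\le j\le T+2$. Take $p=q$. By Markov's inequality, the supremum over one such interval exceeds $e^7C\sqrt{q(j+q)}$ with probability at most $n^{-7}$. There are $O(n^4)$ intervals. So outside an event of probability at most $n^{-2}$,
$$\sup_x|D_t(x)-D_s(x)|\le C\sqrt{q(t-s+q)},\qquad0\le s\le t\le T.$$
The same bound holds for $|\ell_t-\ell_s-(t-s)/|m||$. It implies
$$t-s+q\le C(\ell_t-\ell_s+q).$$
Taking $s=0$ shows that $\sigma(nq)\le Cnq\le T$ for large $T$. Combining these three bounds gives (11). □
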